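# Spot-Checked Robust Conformal Prediction: What a Fixed Error Allowance Buys at Test Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing-based robust conformal prediction (RCP) pays for its guarantee in forward passes. Front-loaded RCP moves most of them to calibration, but still adds noise to every test input. We consider a stream of unlabeled inputs under adaptive attack, and allow $W$ expected errors beyond the nominal rate in any window of time. The usual guarantee is $W=0$. Our predictor answers with a cheap rule, possibly one noise-free pass, and afterwards audits a few inputs at random.

We prove two optimality theorems. The first concerns black-box predictors that are valid for every model, and mostly return singletons on clean data when the model is correct within distance $\rho$ of the data. Take nominal coverage at least $7/8$, $k\ge2$ passes per input, and $M\ge k(W+1)$ calibration passes. For large budgets and dimension $d\to\infty$, the best $\ell_2$ radius is asymptotically $\frac{\rho}{\sqrt d}\big(\sqrt{2\ln M}+\sqrt{2\ln(k(W+1))}\big)$. For sparse attacks on real-valued inputs, $k(W+1)$ is again the relevant budget, and further calibration cannot replace it.

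The second theorem concerns predictors that see inputs only through noise-free and Gaussian-noise evaluations of a model with finitely many outputs. For every such model and every distribution, we determine the smallest asymptotic clean set size. It is governed by an optimal transport problem whose dual potentials are a calibration-time certificate and an audit.

## 1. Introduction

Conformal prediction (CP; Vovk et al., 2005) turns any model into a set predictor that misses the true label with probability at most $\alpha$. Robust CP (Gendler et al., 2022) keeps this guarantee when an adversary perturbs the test input. For black-box models the main tool is randomized smoothing (Cohen et al., 2019), and the main obstacle is its cost.

Existing methods place this cost differently. BinCP (Zargarbashi & Bojchevski, 2025) samples heavily at every input and returns small sets. RCP1 (Zargarbashi et al., 2025) uses one noisy pass per input and returns larger sets. FLoR (Zargarbashi et al., 2026a) samples heavily only at calibration, a cost that becomes negligible over a long deployment. How far can calibration substitute for test-time sampling, and what can replace the rest?

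A long deployment can also absorb heavy work on a small fraction of the *test* inputs. If these inputs are chosen at random after the adversary has acted, they represent the attacked stream, just as calibration points represent the clean distribution. We use this in SpotCP, which splits a robustness certificate between calibration and label-free audits (§ 3).

An attack causes some errors before the audits detect it. We therefore allow $W$ extra errors, where $W$ does not grow with the stream. For $W>0$ this is weaker than the per-input guarantee of earlier methods. We determine what the allowance buys.

**Cost (§ 4).** For models that are correct in a ball around the data, we prove bounds on the attainable radius that match up to constant factors in the budgets (for $\ell_2$, as $d\to\infty$). The impossibility results cover all adaptive black-box algorithms. In the front-loaded regime, test passes and the allowance enter through the product $k(W+1)$. At two passes per input, a large allowance asymptotically doubles the $\ell_2$ radius. For sparse attacks the gain is unbounded.

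**Set size (§ 5).** For each distribution and finite-output model, we find the smallest asymptotic clean set size of smoothing-based predictors. SpotCP approaches it with vanishing audit overhead as its calibration budget and allowance grow. FLoR's certificate is the special case that ignores the test stream.

## 2. Background

**Robust conformal prediction.** Let $P$ be a distribution on $\mathbb R^d\times\mathcal Y$, with $2\le|\mathcal Y|<\infty$, and let $0<\alpha<1$. The predictor receives $n$ i.i.d. labeled calibration points. The adversary may move an input $x$ to any point of a ball $\mathcal B(x)$. The standard guarantee is

$$\mathbb E\Big[\sup_{\tilde x\in\mathcal B(X)}\Pr[Y\notin\mathcal C(\tilde x)]\Big]\le\alpha. \tag{1}$$

The inner probability is over test-time randomness. The expectation is over calibration and $(X,Y)\sim P$. We write $\mathcal B_r$ for a closed $\ell_2$ or $\ell_0$ ball of radius $r$, and suppress routine measurability conditions.

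**Bounds from randomized smoothing.** A smoothing scheme maps $x$ to a random noisy copy $x^\epsilon$. A certificate is a nondecreasing function $c^\downarrow$ such that

$$\Pr[\tilde x^\epsilon\in A]\ge c^\downarrow\big(\Pr[x^\epsilon\in A]\big)\quad\text{for all }A\text{ and all }\tilde x\in\mathcal B(x).$$

For noise $\mathcal N(0,\sigma^2I)$ and the $\ell_2$ ball, $c^\downarrow(\beta)=\Phi(\Phi^{-1}(\beta)-r/\sigma)$ is a certificate (Cohen et al., 2019). It is continuous and convex.

For the $\ell_0$ ball, set $\rho$ random coordinates to zero (Levine & Feizi, 2020). This hides all perturbed coordinates with probability at least $\pi=\binom{\rho}{r}/\binom dr$. Hence $c^\downarrow(\beta)=\beta-1+\pi$ is a certificate.

**Robust coverage on a stream.** In round $t$, a fresh pair $(X_t,Y_t)\sim P$ is drawn. The adversary chooses $\tilde X_t\in\mathcal B(X_t)$, knowing this pair, the model, and everything that happened earlier. It does not know the predictor's coins for round $t$. The predictor sees $\tilde X_t$ and releases a set $\mathcal C_t$. It never sees a test label. The stream is *clean* if $\tilde X_t=X_t$ for all $t$.

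**Definition 2.1.** A predictor is *$(\alpha,W)$-robust* if, for every distribution, model, attack, and finite interval $I$ of rounds,

$$\sum_{t\in I}\Pr[Y_t\notin\mathcal C_t]\le\alpha|I|+W. \tag{2}$$

For $W=0$ this is the guarantee (1) in every round.

## 3. Spot-Checked Robust CP

**Recall: front-loading.** FLoR$^{(1)}$ thresholds a score at one noisy copy of the input. If $\beta(x,y)$ is the probability of including $y$ at $x$, the miss probability under attack is at most $1-c^\downarrow(\beta(x,y))$. This bound depends only on the clean labeled point, so calibration can control its mean.

**Splitting the certificate.** We add a second term that depends only on the observed input. For a fast predictor $D$, we ask for

$$\Pr[y\notin D(\tilde x)]\le\varphi(x,y)+\psi(\tilde x)\quad\text{for all }x,\ y,\ \tilde x\in\mathcal B(x). \tag{3}$$

Calibration controls the mean of $\varphi$. The adversary controls the mean of $\psi$, but we can measure it without labels. An *audit* is a routine that, given $\tilde x$, returns $Z\in[-H,H]$ with mean $\psi(\tilde x)$.

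When the audits report too much, we switch to a safe predictor satisfying

$$\Pr[y\notin\mathcal C^{\rm safe}(\tilde x)]+\gamma\le\varphi_0(x,y)\quad\text{for all }x,\ y,\ \tilde x\in\mathcal B(x). \tag{4}$$

The predictors and the bounded functions $\varphi,\varphi_0,\psi$ may depend on calibration. The parameters $H$, $\gamma\ge0$, $b\ge0$ and $p\in(0,1]$ are fixed.

> **Algorithm 1 (SpotCP).** Start with $Q_1=0$. In round $t$:
> 1. If $Q_t\le b$ (a *fast* round), release $D(\tilde X_t)$. Then, with probability $p$, audit $\tilde X_t$ and set $\Delta_t=Z$. Otherwise set $\Delta_t=0$.
> 2. If $Q_t>b$ (a *safe* round), release $\mathcal C^{\rm safe}(\tilde X_t)$ and set $\Delta_t=-p\gamma$.
> 3. Set $Q_{t+1}=\max\{Q_t+\Delta_t,0\}$.

The counter is a CUSUM statistic (Page, 1954). Its analysis uses telescoping, as in Gibbs & Candès (2021).

**Proposition 3.1.** *Assume (3) and (4). Let $A=\max\{\mathbb E_P\varphi,\mathbb E_P\varphi_0\}$, which depends on calibration.*

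*(i) If $\mathbb E\min\{A,1\}\le\alpha$, then (2) holds with $W=(b+H)/p$. If also $Z\ge0$ and $\gamma=0$, it holds for every finite set $I$ of rounds.*

*(ii) Condition on calibration, and let $b\ge1$ and $0<\gamma\le1$. Suppose the audit $Z'$ of a clean input satisfies $\mathbb Ee^{\theta Z'}\le1$ for some $\theta\in(0,1]$. Let $J$ be the expected number of perturbed inputs in the first $T$ rounds. The expected number of safe rounds among them is at most*

$$\frac2\gamma\Big(e^{-\theta b}\,\mathbb E[Z'_-]\,T+\frac{e^{\theta H}}{\theta}J\Big),\qquad Z'_-=\max\{-Z',0\}.$$

*Proof.* Condition on calibration.

(i) The counter can increase only when it is at most $b$, so $0\le Q_t\le b+H$. Since $\Delta_t\le Q_{t+1}-Q_t$, every interval has $\sum_{t\in I}\Delta_t\le b+H$. If all $\Delta_t\ge0$, so does every finite set.

The type of round $t$ is fixed before $(X_t,Y_t)$ is drawn. In a fast round, the conditional mean of $\Delta_t/p$ is $\psi(\tilde X_t)$. In a safe round it is $-\gamma$. Thus (3) and (4) give

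$$\Pr[Y_t\notin\mathcal C_t]\le A+\mathbb E\Delta_t/p.$$

The expected number of misses in $I$ is therefore at most $A|I|+W$. It is also at most $|I|$. Average the smaller bound over calibration.

(ii) Couple the audits of $X_t$ and $\tilde X_t$ so that they agree when the inputs do. For $Q\ge0$,

$$e^{\theta\max\{Q+Z',0\}}\le e^{\theta Q}e^{\theta Z'}+\theta Z'_-.$$

Given the past, a fast round therefore increases $e^{\theta Q_t}$ in expectation by at most

$$p\theta\,\mathbb EZ'_-+p\,e^{\theta(b+H)}\Pr[\tilde X_t\ne X_t].$$

A safe round decreases it by at least $e^{\theta b}(1-e^{-\theta p\gamma})\ge e^{\theta b}\theta p\gamma/2$. The total change is nonnegative because $Q_1=0$. Summing over rounds gives the bound. $\square$

**Auditing with any robust predictor.** An expensive predictor such as BinCP can serve as a reference for a cheap one.

**Corollary 3.2.** *Let $0\le\eta<\alpha$, and let $\mathcal C^\star$ use $K$ passes and satisfy (1) at level $\alpha-\eta$ for all distributions and models. Let $D$ be any deterministic single-pass predictor. Run Algorithm 1 with*

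$$Z=\mathbb I[\mathcal C^\star(\tilde x)\not\subseteq D(\tilde x)]-\eta,\qquad\gamma=\eta,\qquad\mathcal C^{\rm safe}\in\{\mathcal C^\star,\mathcal Y\}.$$

*The result is $(\alpha,(b+1)/p)$-robust, and a fast round costs $1+pK$ passes in expectation.*

*Suppose also that $\eta>0$, $b\ge1$, and, given calibration, $\nu:=\Pr[\mathcal C^\star(X)\not\subseteq D(X)]\le\eta/2$. Then at most $2e^{-b}T+6J/\eta$ of the first $T$ rounds are safe in expectation.*

*Proof.* If $y\notin D(\tilde x)$, then $y\notin\mathcal C^\star(\tilde x)$ or $\mathcal C^\star(\tilde x)\not\subseteq D(\tilde x)$. So (3) and (4) hold with

$$\varphi(x,y)=\varphi_0(x,y)=\eta+\sup_{\tilde x\in\mathcal B(x)}\Pr[y\notin\mathcal C^\star(\tilde x)].$$

For the last claim take $H=\theta=1$. Then $Z'_-\le\eta$ and $\mathbb Ee^{Z'}\le e^{-\eta+(e-1)\nu}\le1$. $\square$

**Choosing $D$ in practice.** Take any noise-free score $s$, such as the base model or a distilled one. On $n'$ fresh clean unlabeled inputs, compute $\min_{y\in\mathcal C^\star(x)}s(x,y)$, and let $\lambda$ be the smallest value. Then $D(x)=\{y:s(x,y)\ge\lambda\}$ has $\nu\le\eta/2$ unless all $n'$ values exceed their $\eta/2$-quantile. That event has probability at most $(1-\eta/2)^{n'}$. The quality of $s$ affects set size but not validity.

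For example, $K=1000$, $p=10^{-4}$ and $b=9$ give $1.1$ passes per fast round and $W=10^5$. Over $10^8$ inputs, the allowance adds $0.001$ to the miscoverage rate.

## 4. The Cost of a Given Radius

We now compare against all black-box algorithms. An algorithm may inspect raw inputs, use any fixed number of labeled calibration points, and evaluate a classifier $f:\mathbb R^d\to\mathcal Y$ at adaptively chosen points.

Call $(P,f)$ *$\rho$-stable* if $f\equiv Y$ on $\mathcal B_\rho(X)$ almost surely, using the same type of ball as the attack. The algorithm knows $d,r,\rho,\alpha$, but not whether the instance is stable. It is an *$(M,k,W)$-solution* if it is $(\alpha,W)$-robust at radius $r$ and, on the clean stream of every $\rho$-stable instance, the following hold in expectation:

- Calibration uses at most $M$ passes.
- For every $T$, the first $T$ rounds use at most $kT$ passes.
- For every $T$, at most $T/8$ of the first $T$ sets contain more than one label.

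Let $z(u)=\Phi^{-1}(1-1/u)$. Let $z_d(u)$ be the $(1-1/u)$-quantile of $\sqrt d$ times one coordinate of a uniform unit vector in $\mathbb R^d$. Then $z_d(u)\to z(u)$ as $d\to\infty$, and $z(u)\sim\sqrt{2\ln u}$ as $u\to\infty$.

**Theorem 4.1** (Passes and allowance are interchangeable). *Let $\alpha\le1/8$ and $k>1$. Put*

$$L=k(W+1),\qquad L'=(k-1)(W+1),\qquad c=\frac{\alpha}{9\ln(2/\alpha)},$$

*and assume $L\le M<\infty$.*

*(a) For $\ell_2$ balls and $d\ge2$, a solution exists only if*

$$\frac{r\sqrt d}{\rho+r}\le z_d(25M)+z_d(25L).$$

*One exists if $cL'\ge2$ and*

$$\frac{r\,(\sqrt d+\sqrt{2\ln M})}{\rho}\le z(cM)+z(cL').$$

*(b) For $\ell_0$ balls with integers $1\le r\le\rho$ and $2(\rho+r)<d$, put $\pi=\binom\rho r/\binom dr$. A solution exists only if $L\pi\ge1/25$. One exists if $cL'\pi\ge1$.*

*The constructed solutions satisfy (2) for every finite set of rounds and keep their budgets under attack. On clean stable streams they always release $\{Y_t\}$. For $W\ge1$, their fast rounds release $\{f(\tilde X_t)\}$ without adding noise.*

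**Consequences.** For $k\ge2$ we have $L'\ge L/2$. The conditions then match up to factors in the budgets that depend only on $\alpha$, in the limit $d\to\infty$ for (a). For large budgets, the best $\ell_2$ radius in that limit satisfies

$$\frac{r\sqrt d}{\rho}\sim\sqrt{2\ln M}+\sqrt{2\ln\big(k(W+1)\big)}.$$

Write $R=r\sqrt d/\rho$. With $W=0$ and bounded $k$, every algorithm needs $M\ge e^{(1-o(1))R^2/2}$. With two passes per input, a calibration budget and an allowance of $e^{(1+o(1))R^2/8}$ suffice.

For sparse attacks, take $\rho=d/4$, large $d$, and $k=2$. With $W=0$, no calibration budget certifies three changed coordinates. With allowance $W$ and $M\ge2(W+1)$, the best radius is $\log_4W\pm O_\alpha(1)$.

*Proof of sufficiency.* Put $\kappa=\ln(2/\alpha)$, $n=\lceil2/\alpha\rceil$, $m=\lfloor M/n\rfloor$ and $K=\lfloor L'/2\rfloor$. In both cases $cL'\ge2$, since $\pi<1/2$. Therefore $m\ge M/(2n)$ and $K\ge L'/4$. With $n\le17/(8\alpha)$ this gives

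$$m/(2\kappa)\ge cM,\qquad K/(2\kappa)\ge cL'.$$

We first choose a smoothing scheme that stays inside $\mathcal B_\rho(x)$ and satisfies

$$c^\downarrow(1-\kappa/m)\ge\kappa/K. \tag{5}$$

In (b), mask $\rho$ coordinates. Both $\kappa/m$ and $\kappa/K$ are at most $\pi/2$, which gives (5).

In (a), use Gaussian noise with $\sigma=\rho/(\sqrt d+\sqrt{2\ln M})$, and replace it by zero when its norm exceeds $\rho$. By Gaussian concentration, this changes the noise with probability at most $1/M\le\min\{\kappa/m,\kappa/K\}$. The scheme thus has a certificate with

$$c^\downarrow(1-\kappa/m)\ge\Phi\big(z(m/2\kappa)-r/\sigma\big)-\frac\kappa K\ge\Phi\big(-z(K/2\kappa)\big)-\frac\kappa K=\frac\kappa K.$$

Next we build a reference predictor. Evaluate $m$ noisy copies of each calibration point. If any is misclassified, set $\mathcal C^\star\equiv\mathcal Y$. Otherwise calibration *succeeds*, and $\mathcal C^\star(\tilde x)$ is the set of labels returned on $K$ noisy copies of $\tilde x$.

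Let $\beta=\Pr[f(x^\epsilon)=y]$. For every $\tilde x\in\mathcal B_r(x)$,

$$\Pr[y\notin\mathcal C^\star(\tilde x)]\le\mathbb I[\text{success}]\,(1-\beta^m)+e^{-\kappa}.$$

To see this, assume success. If $\beta<1-\kappa/m$, the right side is at least one. Otherwise (5) bounds the left side by $(1-\kappa/K)^K\le e^{-\kappa}$.

With $w=\mathbb E_P[1-\beta^m]$, the right side has mean

$$w(1-w)^n+e^{-\kappa}\le\frac1{n+1}+\frac\alpha2\le\alpha.$$

So $\mathcal C^\star$ satisfies (1).

If $W<1$, release $\mathcal C^\star$ in every round, using $K\le k$ passes. If $W\ge1$, apply Corollary 3.2 with $D(x)=\{f(x)\}$, $\eta=b=0$, $p=1/W$ and $\mathcal C^{\rm safe}=\mathcal Y$. A round costs at most $1+K/W\le k$ expected passes, and Proposition 3.1(i) covers every finite set of rounds. On a clean stable stream all evaluations are correct, so calibration succeeds and no audit fails. $\square$

**Why no algorithm does better.** We hide a decision boundary between each clean point and its attacked copy. Beyond the boundary, the model behaves as it would around a clean point of another class. The algorithm must find such a boundary from one side or the other. On the attacked side it has only $O(W+1)$ rounds to do so. The proof is in § B.1.

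## 5. The Smallest Prediction Sets

We now drop stability. Fix Gaussian smoothing, an $\ell_2$ radius $r>0$, and $d\ge2$. Let $f:\mathbb R^d\to\mathcal O$ have finitely many outputs, such as class labels or rounded softmax vectors.

**Smoothing-based predictors.** The *profile* of $x$ is $v(x)=(f(x),\mu_x)$, where $\mu_x$ is the law of $f(x^\epsilon)$. A predictor is *smoothing-based* if it accesses each input only through $f(x)$ and independent draws from $\mu_x$.

We fix a *view* $\omega$, which is all that the predictor may see of the current input before releasing its set. The view consists of the noise-free output, a fixed number of noisy outputs, or both. At calibration inputs and past test inputs, the predictor may take any almost surely finite number of draws. RCP1, FLoR and BinCP have this form when their scores take finitely many values.

A *rule* $g$ includes label $y$ with probability $g(\omega,y)$. Write $h_g(v,y)=\mathbb E[g(\omega,y)\mid v]$.

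**Attacks that audits cannot detect.** For $v=(o,\mu)$ and $\tilde v=(\tilde o,\tilde\mu)$, write $v\to\tilde v$ if $\tilde\mu(A)\ge c^\downarrow(\mu(A))$ for all $A\subseteq\mathcal O$. Every attack satisfies $v(X)\to v(\tilde X)$. Put $V=v(X)$ and define

$$\operatorname{risk}(g)=\sup\Big\{\mathbb E[1-h_g(\tilde V,Y)]:\ V\to\tilde V\text{ a.s.},\ \tilde V\overset{d}{=}V\Big\}. \tag{6}$$

The supremum is over all couplings of $\tilde V$ with $(V,Y)$. Finally, let

$$\operatorname{size}(g)=\mathbb E\sum_yh_g(V,y),\qquad S(P,f)=\min\{\operatorname{size}(g):\operatorname{risk}(g)\le\alpha\}.$$

**Theorem 5.1** (Optimal clean set size). *Fix $\alpha$, $r/\sigma$, $\mathcal O$, $\mathcal Y$ and a view.*

*(i) Every $(\alpha,W)$-robust smoothing-based predictor with this view satisfies, on the clean stream of every $(P,f)$ and for every $T$,*

$$\frac1T\sum_{t\le T}\mathbb E|\mathcal C_t|\ge S(P,f)-\frac{|\mathcal Y|\,W}{\alpha T}.$$

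*(ii) There is a sequence of SpotCP predictors with this view, not depending on $d$, $P$ or $f$, with the following properties. The $N$-th has a finite calibration budget, is $(\alpha,W_N)$-robust for a finite $W_N$, and spends at most $1/N$ expected passes per round on audits. On the clean stream of every $(P,f)$,*

$$\limsup_{N\to\infty}\ \sup_T\frac1T\sum_{t\le T}\mathbb E|\mathcal C_t|\le S(P,f).$$

The proof is in § B.2. Its key step is that the dual of (6) is exactly a split certificate (3).

**Beyond the Jensen gap.** Take one noisy output as the view and a deterministic rule $g$. With $\beta=h_g(V,Y)$,

$$\underbrace{c^\downarrow(\mathbb E\beta)}_{\text{RCP1}}\ \le\ \underbrace{\mathbb E\,c^\downarrow(\beta)}_{\text{FLoR}^{(1)}}\ \le\ \underbrace{1-\operatorname{risk}(g)}_{\text{SpotCP}}.$$

The first inequality is the Jensen gap identified by Zargarbashi et al. (2026a). The second follows from $h_g(\tilde V,Y)\ge c^\downarrow(\beta)$.

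The second gap can be large when the first is zero. Let $Y=\pm1$, $X=2\sigma Ye_1$, $f(x)=\operatorname{sign}(x_1)$ and $r=3\sigma$, and release the observed label. RCP1 and FLoR$^{(1)}$ certify coverage $\Phi(-1)\approx0.16$ for this rule. Neither clean profile can be moved to the other, so $1-\operatorname{risk}(g)=\Phi(2)\approx0.98$. Here a harmful attack must change the profiles, which the audits detect.

## 6. Conclusion

A long test stream can carry part of a robustness certificate. SpotCP uses it through rare, label-free audits, in exchange for a fixed allowance of extra errors. For stable models in the front-loaded regime, this allowance multiplies the effective number of test passes, and no black-box method achieves a better exchange beyond constant factors. For general finite-output models, split certificates attain the optimal asymptotic clean set size among smoothing-based predictors. Related work and limitations are in § A.

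## Impact Statement

This work is theoretical. A predictor with $W>0$ limits the total damage of an attack but does not protect each input. It is unsuitable when a few targeted errors are unacceptable.

## A. Related Works and Limitations

Besides FLoR, the closest work is ProxC (Zargarbashi et al., 2026b). It calibrates a cheap proxy against an expensive certificate on clean data, and protects the proxy with fresh test-time noise. Park et al. (2026) use a surrogate for the smoothed probabilities, and Schuster et al. (2021) calibrate a cheap model to agree with an expensive one. Corollary 3.2 checks such agreement on the attacked stream, so the cheap predictor needs no robustness of its own.

Random checking is an established idea, for example in security against covert adversaries (Aumann & Lindell, 2007). Online conformal methods use occasional feedback (Skalse et al., 2026), including importance-weighted audits with a hidden coin (arXiv:2612.46720). Our audits evaluate a certificate and never observe the true outcome.

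Transductive defenses also use unlabeled attacked inputs (Goldwasser et al., 2020; Montasser et al., 2022; Palumbo et al., 2024). Splitting a radius between the two ends of a perturbation appears in Tramèr (2022) and Palumbo et al. (2024). The half-space in our $\ell_2$ lower bound is the extremal classifier of Cohen et al. (2019), with its direction hidden. Optimal transport has been used to bound adversarial risk (Bhagoji et al., 2019) and conformal coverage under shift (Correia & Louizos, 2025). Our main contributions are the two characterizations in Theorems 4.1 and 5.1.

**Limitations.** (i) For $W>0$, an attack on a few rounds can succeed. (ii) Efficiency is proved for clean or lightly attacked streams; a persistent attacker can force safe rounds. (iii) Theorem 4.1 concerns stable instances, and its constants are not optimized. Part (b) uses real-valued coordinates. (iv) Theorem 5.1 gives no convergence rate. It does not cover predictors that use raw inputs or correlated noise. (v) Clean data are i.i.d., and we report no experiments.

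## B. Supplementary to Theory

### B.1. Proof of necessity in Theorem 4.1

Suppose a solution with $n$ calibration points exists although the necessary condition fails. Put $T=\lfloor8W\rfloor+1$, so that $W/T\le1/8$ and $kT\le8L$. We use only two labels, $0$ and $1$.

**Step 1: a hidden boundary.** We construct a random triple $(a,\tilde a,G)$ with $\tilde a\in\mathcal B_r(a)$ and $G\subseteq\mathbb R^d$. Each of $a$ and $\tilde a$ is uniform on $[0,\Lambda]^d$. Write $U=\mathcal B_\rho(a)\cup\mathcal B_\rho(\tilde a)$. Call a point of the cube *interior* if its Euclidean distance to the boundary exceeds $r$. For interior $x$ and every $q\in\mathbb R^d$, the construction gives

$$\Pr[q\in U\cap G\mid a=x]\le\frac1{25M},\qquad\Pr[q\in U\setminus G\mid\tilde a=x]\le\frac1{25L}. \tag{7}$$

By the triangle inequality, both probabilities vanish unless $q\in\mathcal B_{\rho+r}(x)$.

*The $\ell_2$ case.* Write $r=r_1+r_2$ with

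$$\frac{r_1\sqrt d}{\rho+r}>z_d(25M),\qquad\frac{r_2\sqrt d}{\rho+r}>z_d(25L).$$

Draw $a$ uniformly and an independent uniform unit vector $u$. Set $\tilde a=a+ru$ if this point is in the cube, and $\tilde a=a$ otherwise. This transition is symmetric, so $\tilde a$ is uniform. Let $G=\{q:\langle q-a,u\rangle>r_1\}$.

Given an interior value of either $a$ or $\tilde a$, the direction $u$ is uniform and $\tilde a=a+ru$. The complement of $G$ is then $\{q:\langle q-\tilde a,-u\rangle\ge r_2\}$. Since $\|q-x\|_2\le\rho+r$, the definition of $z_d$ gives (7).

*The $\ell_0$ case.* Obtain $\tilde a$ from a uniform $a$ by resampling a uniform set $F$ of $r$ coordinates. Let $G=\{q:q_i=\tilde a_i\text{ for some }i\in F\}$. Given $a$, a fixed $q$ lies in $G$ with probability zero.

Given $\tilde a=x$, almost surely $q_i\ne a_i$ for all $i\in F$. Hence $\|q-x\|_0\le\|q-a\|_0$, and $q\in U$ forces $\|q-x\|_0\le\rho$. Moreover, $q\notin G$ means $F\subseteq\operatorname{supp}(q-x)$. For such $q$ this has probability at most $\pi<1/(25L)$.

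**Step 2: two worlds.** Draw $N$ independent triples $(a_j,\tilde a_j,G_j)$ and independent uniform labels $y_j$. Independently draw $n$ calibration indices and $T$ test indices uniformly from $[N]$. Let $\mathcal J$ be the set of test indices. Both models below output $0$ where unspecified, and resolve overlaps by the smallest index.

- *Attacked world.* The distribution is uniform on the pairs $(a_j,y_j)$. The model outputs $y_j$ on $\mathcal B_\rho(a_j)\setminus G_j$ and $1-y_j$ on $\mathcal B_\rho(\tilde a_j)\cap G_j$. The attack moves $a_j$ to $\tilde a_j$.
- *Clean world.* Put $(c_j,y'_j)=(\tilde a_j,1-y_j)$ for $j\in\mathcal J$, and $(c_j,y'_j)=(a_j,y_j)$ otherwise. The distribution is uniform on these pairs. The model outputs $y'_j$ on $\mathcal B_\rho(c_j)$. There is no attack.

Given the indices, the pairs $(c_j,y'_j)$ are i.i.d. uniform, so they are independent of the indices. Each world is therefore a mixture of valid instances of the stream protocol.

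Let $\mathcal E$ be the event that the $n+T$ indices are distinct, all $c_j$ are interior, and the balls $\mathcal B_{\rho+r}(c_j)$ are disjoint. Write $o(1)$ for terms that vanish as $\Lambda\to\infty$ and then $N\to\infty$. We have $\Pr[\mathcal E]=1-o(1)$. In the $\ell_0$ case, disjointness uses $2(\rho+r)<d$.

On $\mathcal E$, the clean world is $\rho$-stable, and both worlds present the same calibration data and test inputs. Their models agree outside

$$\mathcal D=\bigcup_{j\notin\mathcal J}(U_j\cap G_j)\ \cup\ \bigcup_{j\in\mathcal J}(U_j\setminus G_j).$$

**Step 3: the runs usually agree.** Run the algorithm with the same coins in both worlds. On $\mathcal E$, the runs agree unless a clean-world query falls in $\mathcal D$.

Let $\mathcal E'$ be the event that a clean-world calibration query falls in $\mathcal B_{\rho+r}(c_j)$ for some $j\in\mathcal J$. Up to the first such query, calibration is unchanged if these balls are deleted from the model. Given distinct indices, the modified run is independent of their centers. By Markov's inequality and a union bound, for every $M'>0$,

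$$\Pr[\mathcal E\cap\mathcal E']\le\frac M{M'}+M'\,T\sup_q\Pr[q\in\mathcal B_{\rho+r}(c_1)].$$

The supremum vanishes as $\Lambda\to\infty$. Since $M'$ is arbitrary, $\Pr[\mathcal E\cap\mathcal E']=o(1)$.

Now condition on the indices, all $(c_j,y'_j)$, and the coins. This determines the whole clean-world run, including its adaptive queries. It conditions triple $j$ only on $a_j=c_j$ if $j\notin\mathcal J$, and only on $\tilde a_j=c_j$ if $j\in\mathcal J$.

On $\mathcal E\setminus\mathcal E'$, each query lies in at most one ball $\mathcal B_{\rho+r}(c_j)$. By (7), a calibration query falls in $\mathcal D$ with conditional probability at most $1/(25M)$. Since $M\ge L$, a test-time query does so with probability at most $1/(25L)$. The budgets on stable instances give

$$\Pr[\text{runs differ}]\le\frac{M}{25M}+\frac{kT}{25L}+o(1)\le\frac9{25}+o(1).$$

**Step 4: contradiction.** In each round, the two worlds have opposite true labels. If the runs agree and both cover, the set contains two labels. Applying (2) in each world shows that, in the clean world,

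$$\frac1T\sum_{t\le T}\Pr[|\mathcal C_t|\ge2]\ge1-2\alpha-\frac{2W}T-\frac9{25}-o(1)\ge0.14-o(1).$$

A solution keeps this quantity at most $1/8+o(1)$, a contradiction. $\square$

### B.2. Proof of Theorem 5.1

We use two classical results.

**Blackwell's theorem for dichotomies** (Blackwell, 1953), in its Gaussian case. Let $\mu,\tilde\mu$ be laws on $\mathcal O$ such that $\mathbb E_{\tilde\mu}\tau\ge c^\downarrow(\mathbb E_\mu\tau)$ for every $\tau:\mathcal O\to[0,1]$. Then some Markov kernel maps $\mathcal N(0,\sigma^2)$ to $\mu$ and $\mathcal N(r,\sigma^2)$ to $\tilde\mu$.

The relation $v\to\tilde v$ implies this hypothesis: write $\tau=\int_0^1\mathbb I[\tau>s]\,ds$ and use the convexity of $c^\downarrow$.

**Kantorovich duality** (Villani, 2009, Theorem 5.10). Take two probability measures on Polish spaces and a lower semicontinuous cost with values in $[0,\infty]$. The minimal transport cost equals the supremum of $\mathbb Eu+\mathbb Ew$ over bounded continuous functions $u,w$ on the two spaces whose sum is everywhere at most the cost.

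**Proof of (i).** On the clean stream of $(P,f)$, let $g_t(\omega,y)$ be the probability that the predictor includes $y$ in round $t$ when shown $\omega$. This probability is over its past and its coins. Put $\bar g=\frac1T\sum_{t\le T}g_t$. The past is independent of the current input, so the average clean set size is $\operatorname{size}(\bar g)$.

Fix a coupling $\Pi$ that is feasible in (6). In the *ideal experiment* for $\Pi$, draw independent triples $(V,Y,\tilde V)\sim\Pi$. Calibration points have profile $V$ and label $Y$. Test points have profile $\tilde V$ and hidden label $Y$. Since $\tilde V\overset d=V$, the predictor's observations have the same law as on the clean stream. Its average miss probability is therefore $\mathbb E_\Pi[1-h_{\bar g}(\tilde V,Y)]$.

We approximate this experiment by actual attacks. Fix a list of $N$ triples $(v_j,y_j,\tilde v_j)$ with $v_j\to\tilde v_j$. Put $a_j=j\Lambda e_1$ and $\tilde a_j=a_j+re_1$. Define a model on the slab $|x_1-j\Lambda|<\Lambda/2$ by applying the Blackwell kernel for $(v_j,\tilde v_j)$ to $x_1-j\Lambda$. Use $\Phi(x_2/\sigma)$ as the kernel's uniform random seed. Define the model arbitrarily off the slabs. At the single points $a_j$ and $\tilde a_j$, assign the noise-free outputs prescribed by $v_j$ and $\tilde v_j$.

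As $\Lambda\to\infty$, the noisy-output laws at $a_j$ and $\tilde a_j$ converge in total variation to the prescribed ones. Take the uniform distribution on the pairs $(a_j,y_j)$ and the attack $a_j\mapsto\tilde a_j$.

Count the misses in the first $T$ rounds, but set the count to zero if the run, including calibration, uses more than $K$ noisy draws. By (2), this count has expectation at most $\alpha T+W$. Letting $\Lambda\to\infty$ gives the same bound in the ideal experiment for the empirical law of the list.

Now draw the list i.i.d. from $\Pi$ and let $N\to\infty$. The sampled indices are distinct with probability tending to one, so the bound holds for $\Pi$. Finally let $K\to\infty$. The ideal run makes finitely many draws almost surely, so monotone convergence removes the truncation.

As $\Pi$ was arbitrary, $\operatorname{risk}(\bar g)\le\alpha+\delta$ with $\delta=W/T$. Mix $\bar g$ with the rule $g\equiv1$, giving the latter weight $\delta/(\alpha+\delta)$. The mixture has risk at most $\alpha$ and size at most $\operatorname{size}(\bar g)+|\mathcal Y|\delta/\alpha$. This proves (i).

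**Proof of (ii).** The space of profiles is compact, the relation $\to$ is closed and reflexive, and $h_g$ is continuous. Apply Kantorovich duality to the cost that equals $h_g(\tilde v,y)$ when $v\to\tilde v$ and $+\infty$ otherwise. It gives

$$\operatorname{risk}(g)=\inf\big\{\mathbb E\varphi(V,Y)+\mathbb E\psi(V)\big\}, \tag{8}$$

where the infimum is over continuous $\varphi,\psi$ satisfying

$$1-h_g(\tilde v,y)\le\varphi(v,y)+\psi(\tilde v)\quad\text{for all }y\text{ and all }v\to\tilde v. \tag{9}$$

Condition (9) implies (3) for every model, in every dimension.

Call $(g,\varphi,\psi)$ *admissible* if it satisfies (9), $g$ has rational entries, and both potentials are polynomials in $\mu$ with rational coefficients for each $o$ and $y$. There are countably many admissible triples. Enumerate them once, independently of $d$, $P$ and $f$.

*Near-optimal triples exist.* For every $(P,f)$ and $\zeta>0$, some admissible triple has

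$$\mathbb E\varphi<\alpha,\qquad\mathbb E\psi<0,\qquad\operatorname{size}(g)\le S(P,f)+\zeta. \tag{10}$$

To see this, mix an optimal rule with a small amount of $g\equiv1$, and round its entries slightly upward to rationals. Its risk is then below $\alpha$. By (8), it has potentials with $\mathbb E\varphi+\mathbb E\psi<\alpha$. By the Weierstrass theorem, we can replace them by slightly larger rational polynomials and keep this inequality. Finally, choose a rational constant in $(\mathbb E\psi,\ \alpha-\mathbb E\varphi)$, add it to $\varphi$, and subtract it from $\psi$.

*The $N$-th predictor.* Put $\varepsilon=\alpha/(2N)$ and consider the first $N$ triples. A monomial in $\mu$ is the expectation of a product of indicators of independent draws from $\mu$. Hence, for some $K$ and $H\ge1$, each of $\varphi$, $\psi$ and $\sum_yh_g$ has an unbiased estimator in $[-H,H]$ that uses $f(x)$ and $K$ noisy passes.

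By Hoeffding's inequality, choose $n$ so that all $3N$ calibration averages are within $\varepsilon$ of their means with probability at least $1-\varepsilon$, for every $(P,f)$. Call this the *good event*.

Keep the triples whose estimates of $\mathbb E\varphi$ and $\mathbb E\psi$ are at most $\alpha-2\varepsilon$ and $-2\varepsilon$, respectively. Select one with the smallest estimated size. If none is kept, always release $\mathcal Y$. Otherwise run Algorithm 1 with the rule $g$, the estimator of $\psi$ as audit, and

$$\mathcal C^{\rm safe}=\mathcal Y,\qquad\gamma=\varphi_0=\alpha/2,\qquad p=\frac1{N(K+1)}.$$

Audits then cost at most $1/N$ expected passes per round. Put $\theta=2\varepsilon/H^2$, and choose $b\ge1$ with $(2H/\gamma)e^{-\theta b}\le\varepsilon$.

*Validity.* On the good event $A\le\alpha-\varepsilon$, where we set $A=0$ if no triple is kept. So $\mathbb E\min\{A,1\}\le\alpha$, and Proposition 3.1(i) gives $(\alpha,W_N)$-robustness with $W_N=(b+H)/p$.

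*Size.* On the good event, the selected triple has $\mathbb E\psi\le-\varepsilon$. Hoeffding's lemma gives

$$\mathbb Ee^{\theta Z'}\le e^{-\theta\varepsilon+\theta^2H^2/2}=1.$$

By Proposition 3.1(ii), the expected fraction of safe rounds on a clean stream is at most $\varepsilon$, for every $T$.

For large $N$, the triple in (10) is among the first $N$ and is kept on the good event. The selected rule then has size at most $S(P,f)+\zeta+2\varepsilon$. The type of a round is independent of its input, so

$$\sup_T\frac1T\sum_{t\le T}\mathbb E|\mathcal C_t|\le S(P,f)+\zeta+2\varepsilon+2|\mathcal Y|\varepsilon.$$

Let $N\to\infty$ and then $\zeta\to0$. $\square$
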